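\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{The Observability Radius of Networks with Positive Random
Weights: Beyond the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the observability radius of an $n$-node network can be
made by choosing its topology. The edge weights are independent and
uniform in $[0,1]$, and perturbations are real, confined to the edges,
and measured in the Frobenius norm. The benchmark is the line, whose
expected radius is $1/n$. We construct a directed network with one
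sensor and expected radius of order $1/(\sqrt n\log n)$, and networks
with two and three sensors and expected radii $n^{-1/3}$ and $n^{-1/4}$
up to logarithmic factors. These exponents are optimal for a bounded
number of sensors and at most $2n$, $3n$, and $4n$ edges, respectively.
The three networks are observable for all positive weights and have as
many source nodes as sensors. We prove that the sequence stops there:
every network with these two properties and $p$ sensors has expected
radius $O((n-p)^{-1/4})$. Finally, a different design with
$p\ge C\log n$ sensors has expected radius of order $\sqrt p$, which is
optimal among acyclic networks.
\end{abstract}

\section{Introduction}
The designer of a network can often decide which nodes interact, but not
how strongly. The network should then remain observable for typical
interaction strengths, with a margin against errors and attacks.
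Bianchin, Frasca, Gasparri, and Pasqualetti~\cite{BFGP} measure this
margin by the \emph{observability radius}, the size of the smallest
change of the edge weights that hides a mode from the sensors.

For independent weights uniform in $[0,1]$, they show that $\omega$
disjoint cuts of $k$ edges force the expected radius to be
$O(\omega^{-1/k})$. The line attains their bound with $k=1$ and expected
radius $1/n$, and in this sense they call it maximally robust. The star
has expected radius of order $1/n^2$, because making two weights equal
is cheaper than removing an edge.

Can any topology do better than the line? Enlarging the cuts is the
obvious step, but it creates parallel routes to the sensors, and a small
perturbation may make these routes cancel. We show that such
cancellations can be prevented by exploiting the positivity of the
nominal weights, even though the perturbed weights may have either sign.

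\noindent\textbf{Related work}
The distance to unobservability goes back to~\cite{Paige,Eising}. Work
on structured radii after~\cite{BFGP} has largely concerned complexity
and algorithms for a given matrix; see~\cite{ZXZ,GGPS} and their
references. Patterns that keep their generic observability or rank after
edge failures are studied in~\cite{Liu,BCZ}. Such resilience does not
bound the radius from below, because it ignores cancellations. We know
of no earlier network with a bounded number of sensors whose expected
radius, in the model of~\cite{BFGP}, was shown to decay more slowly than
$1/n$.

The line is observable for all nonzero weights~\cite{MY}. We use the
weaker requirement of observability for all positive weights, in the
tradition of sign controllability~\cite{JMO} and sign-nonsingular
matrices~\cite{BS}. The structure of these matrices was determined by
Robertson, Seymour, and Thomas~\cite{RST} and by McCuaig~\cite{McC}.
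Earlier, Thomassen~\cite{Tho} had shown that a fully indecomposable
sign-nonsingular matrix has a row or column with at most three nonzero
entries. That result gives one weak spot, whereas the radius depends on
the number of weak spots. Our last construction uses the $S$-matrices of
Hadamard transform optics~\cite{HS} and the matrix concentration theory
of~\cite{BBvH,BvH}.

\noindent\textbf{Contribution}
We make three contributions. First, we give a network with one sensor
and at most $2n$ edges whose expected radius exceeds that of the line by
a factor of order $\sqrt n/\log n$. Directed cycles are necessary for
any improvement with one sensor.

Second, we give acyclic networks with two and three sensors whose
expected radii are $n^{-1/3}$ and $n^{-1/4}$ up to logarithmic factors.
The exponent in the cut bound of~\cite{BFGP} is therefore attained for
$k=2,3,4$. We also prove that every sign-nonsingular pattern has
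linearly many disjoint sets of at most four entries, each of whose
removal makes it singular. It follows that $1/4$ is the optimal exponent
for networks that are observable for all positive weights and have $p$
sources and $p$ sensors, for any fixed $p\ge3$.

Third, we show that $p\ge C\log n$ sensors allow an expected radius of
order $\sqrt p$, so that the radius need not decay at all. No acyclic
network has radius above $\sqrt p$, and the expected radius of acyclic
networks tends to zero if $p=o(\sqrt{\log n/\log\log n})$.

Each optimality statement refers to the class named with it. We do not
determine the best rate over all topologies with a fixed number of
sensors.

\noindent\textbf{Paper organization}
Section~\ref{sec:model} gives the model and elementary upper bounds.
Section~\ref{sec:one} treats one sensor. Section~\ref{sec:sign} treats
two and three sensors and proves the limit $n^{-1/4}$.
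Section~\ref{sec:log} treats logarithmically many sensors, and
Section~\ref{sec:end} lists open questions.

\section{Network Model and Upper Bounds}\label{sec:model}
A network is a directed graph on $n$ nodes with a set $\mathcal O$ of
$p$ sensor nodes, where $1\le p<n$. Its dynamics are
\[
x(t+1)=Ax(t),\qquad y(t)=C_{\mathcal O}x(t),
\]
where $C_{\mathcal O}$ selects the coordinates in $\mathcal O$. The
entry $a_{ij}$ is the weight of the edge from $j$ to $i$, and is zero if
there is no such edge. Throughout, the weights are independent and
uniform in $[0,1]$. As in~\cite[Sec.~IV]{BFGP}, the radius is
\[
\delta=\min\{\|\Delta\|_{\rm F}:(A+\Delta,C_{\mathcal O})
\text{ is unobservable}\},
\]
where $\Delta$ is real and supported on the edges. The pair is
unobservable exactly when $A+\Delta$ has a complex eigenvector that
vanishes on $\mathcal O$.

A network is \emph{acyclic} if it has no directed cycles or self-loops,
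and \emph{sign-observable} if it is observable for all positive weights.
A \emph{source} is a node without incoming edges. An observable network
has at most $p$ sources, since the $n-p$ columns of $A$ outside
$\mathcal O$ are independent. We call a network \emph{balanced} if it
has exactly $p$ sources, so that it has no sensor to spare.

The letters $c,C$ denote positive constants that may change between
occurrences, and are absolute unless stated otherwise. For independent
uniform variables $U_i$ and $0<s\le1$ we have
\begin{equation}\label{eq:prod}
\Pr(U_1\cdots U_m\le s)=s\sum_{j=0}^{m-1}\frac{\log^j(1/s)}{j!}.
\end{equation}

Call a set of edges \emph{fatal} if removing it makes the network
unobservable for all values of the other weights. The argument of
\cite[Thm.~4.1]{BFGP} applies to fatal sets as well as to cuts.

\begin{lemma}{\bf\emph{(Disjoint fatal sets)}}\label{lem:fatal}
If a network has $\omega\ge1$ pairwise disjoint fatal sets of at most
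$k$ edges each, then
\[
\E[\delta]\le\sqrt k\int_0^1(1-s^k)^\omega\,{\rm d}s
\le\sqrt k\,\omega^{-1/k}.
\]
\end{lemma}
\begin{IEEEproof}
If all weights in one fatal set are at most $s$, then
$\delta\le\sqrt k\,s$. Hence $\Pr(\delta>\sqrt k\,s)\le(1-s^k)^\omega$
for $0\le s\le1$. Integrate, and use $1-u\le e^{-u}$ and
$\Gamma(1+1/k)\le1$.
\end{IEEEproof}

\begin{theorem}{\bf\emph{(Sparse and acyclic networks)}}\label{thm:upper}
\begin{enumerate}
\item Let $k$ be a positive integer. A network with at most $kn$ edges
and $p\le n/(2k+2)$ sensors satisfies
$\E[\delta]\le\sqrt k\,(n/(2k+2))^{-1/k}$.
\item An acyclic network satisfies $\delta\le\sqrt p$ and
\[
\E[\delta]\le\sqrt k\,\Big\lfloor\frac{n-1}{p}\Big\rfloor^{-1/k},
\qquad k=\frac{p(p+1)}2 .
\]
If moreover $p=1$, then $\E[\delta]\le1/n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The edges leaving a node outside $\mathcal O$ form a fatal set. In (i),
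at least $n/(k+1)-p$ such nodes have at most $k$ outgoing edges, and
Lemma~\ref{lem:fatal} applies.

For (ii), order the nodes so that every edge points forward. The last
node outside $\mathcal O$ has at most $p$ outgoing edges, so
$\delta\le\sqrt p$. Next, take $p+1$ consecutive nodes and remove the at
most $k$ edges among them. The vectors supported on these nodes and all
later ones form an invariant subspace. The restriction of the network
matrix to this subspace has $p+1$ zero rows. Its kernel thus has
dimension at least $p+1$, and contains a nonzero vector vanishing on
$\mathcal O$. The removed set is therefore fatal.

There are $\lfloor(n-1)/p\rfloor$ such groups of nodes with at most one
node in common between any two, and their edge sets are disjoint. Apply
Lemma~\ref{lem:fatal}. For $p=1$ the integral there equals $1/n$.
\end{IEEEproof}

\section{A Single-Sensor Network More Robust than the Line}\label{sec:one}
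Replace each edge $v_{j+1}\to v_j$ of a directed line by two paths of
length two, through new nodes $u_j$ and $w_j$. The two paths have the
same length and sign, which protects every nonzero mode. However, each
pair $(u_j,w_j)$ now hides a zero mode. We expose these modes by adding
edges that point away from the sensor. Such edges do not affect the
argument for the nonzero modes.

Let $n=3L+1$ with $L\ge2$, and place the sensor at $v_1$. We use the
same symbol for a node and its state, and write $^+$ for the next time
step. The dynamics are
\begin{equation}\label{eq:one}
\begin{aligned}
v_j^+&=a_ju_j+b_jw_j,\\
u_j^+&=c_jv_{j+1}+f_ju_{j-1},\\
w_j^+&=d_jv_{j+1}+g_jw_{j-1},\qquad j=1,\dots,L,\\
v_{L+1}^+&=hu_L,
\end{aligned}
\end{equation}
where the terms with $d_1,f_1,g_1$ are absent. For other values of $n$,
attach a directed path of one or two new nodes leading out of $v_1$, and
move the sensor to its end. The network has at most $2n$ edges, and its
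only source is $w_1$. With $d_1=0$, define
\[
P_j=a_jc_j+b_jd_j,\qquad
Q_j=a_jc_{j+1}g_{j+1}+b_jd_{j+1}f_{j+1}.
\]

\begin{lemma}{\bf\emph{(Observability conditions)}}\label{lem:one}
Let the weights in~\eqref{eq:one} be arbitrary real numbers. The network
is observable if $P_1,\dots,P_L$, $Q_1,\dots,Q_{L-1}$, $b_Lh$, and the
weights of the attached path are all nonzero. It is unobservable if
$Q_j=0$ for some $j\le L-1$.
\end{lemma}
\begin{IEEEproof}
Assume the listed quantities are nonzero. Let $Ax=\lambda x$, with $x$
vanishing at the sensor. Following the attached path gives $v_1=0$.

Let $\lambda\ne0$. Suppose that $v_j=0$ and, if $j>1$, that
$u_{j-1}=w_{j-1}=0$. Then $\lambda u_j=c_jv_{j+1}$ and
$\lambda w_j=d_jv_{j+1}$, so that
\[
0=\lambda(a_ju_j+b_jw_j)=P_jv_{j+1}.
\]
Hence $v_{j+1}=u_j=w_j=0$, and $x=0$ by induction.

Let $\lambda=0$. Since $P_1=a_1c_1\neq0$, the equation of $u_1$ gives
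$v_2=0$. For $j\le L-1$, the equations of $v_j,u_{j+1},w_{j+1}$ read
\begin{equation}\label{eq:block}
\begin{bmatrix}a_j&b_j&0\\ f_{j+1}&0&c_{j+1}\\ 0&g_{j+1}&d_{j+1}
\end{bmatrix}
\begin{bmatrix}u_j\\ w_j\\ v_{j+2}\end{bmatrix}=0 .
\end{equation}
The determinant is $-Q_j$, so these three states vanish. The equations
of $v_{L+1}$ and $v_L$ give $u_L=w_L=0$. Again $x=0$.

Finally, the states $u_j,w_j,v_{j+2}$ enter no right-hand side
of~\eqref{eq:one} other than those in~\eqref{eq:block}. If $Q_j=0$, a
nonzero solution of~\eqref{eq:block}, extended by zeros, is an
unobservable eigenvector.
\end{IEEEproof}

\begin{theorem}{\bf\emph{(Radius with one sensor)}}\label{thm:one}
The network~\eqref{eq:one} is balanced and sign-observable, and for all
large $n$,
\[
\frac{c}{\sqrt n\,\log n}\le\E[\delta]\le\frac{C}{\sqrt n\,\log n}.
\]
\end{theorem}
\begin{IEEEproof}
Sign-observability follows from Lemma~\ref{lem:one}.

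\emph{Lower bound.} Let $0<t\le1/3$. Consider
$x_1\cdots x_m+y_1\cdots y_m$, with $m\le3$ and independent uniform
variables. Suppose that it can be made zero by changing each variable by
at most $t$. The probability that both products contain a variable at
most $2t$ is $O(t^2)$.

Otherwise, say that all $y_i>2t$. The perturbed second product is then
at least $y_1\cdots y_m/8$, so the perturbed first product is negative.
One of its factors lies in $[-t,0)$, and its modulus is at most $4t$.
Thus $\min_ix_i\le t$ and $y_1\cdots y_m\le32t$. By~\eqref{eq:prod},
this has probability $O(t^2\log^2(1/t))$.

This estimate covers $P_2,\dots,P_L$ and all $Q_j$. The other conditions
in Lemma~\ref{lem:one} require at most six individual weights to stay
nonzero. Therefore
\[
\Pr(\delta\le t)\le6t+Cnt^2\log^2(1/t).
\]
For $t=c/(\sqrt n\log n)$, with $c$ small and $n$ large, the right-hand
side is at most $1/2$.

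\emph{Upper bound.} Let $0<t\le1$, and suppose that
\[
a_j\le t/2,\quad c_{j+1},g_{j+1}\ge1/2,\quad
b_jd_{j+1}f_{j+1}\le t/8 .
\]
Then changing $a_j$ by at most $t$ makes $Q_j$ zero.
By~\eqref{eq:prod}, this event has probability at least
$t^2\log^2(8/t)/128$. Distinct $Q_j$ involve disjoint weights, so
\[
\Pr(\delta>t)\le\exp\big(-cnt^2\log^2(8/t)\big).
\]
Also $\delta\le c_1\le1$, because only one edge leaves $v_2$. The
integral of the last bound over $(0,n^{-1/4}]$ is
$O(1/(\sqrt n\log n))$, and its integral over $[n^{-1/4},1]$ is at most
$e^{-c\sqrt n}$.
\end{IEEEproof}

By Theorem~\ref{thm:upper}, the exponent $1/2$ is optimal for one sensor
and at most $2n$ edges, and no acyclic network with one sensor improves
on the line.

\section{Observability Radius of Balanced Sign-Observable Networks}
\label{sec:sign}
We first reduce the problem to a distance to singularity and bound this
distance from below. We then construct networks with two and three
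sensors, and show that the latter has the best exponent in its class.

\subsection{Sign-nonsingular patterns}
A \emph{pattern} of order $N$ is a set of positions, called
\emph{entries}, in an $N\times N$ matrix. We identify it with a
bipartite graph between rows and columns. It has \emph{bandwidth} $b$ if
$|i-j|\le b$ for all entries $(i,j)$.

A pattern is \emph{sign-nonsingular} if every assignment of positive
values to its entries gives a nonsingular matrix. Equivalently, it has a
perfect matching, and all its perfect matchings have the same sign as
permutations. Indeed, any one matching can be made to dominate the
determinant. Let $M=[m_e]$ carry independent uniform weights on the
entries, and let $\rho$ be the Frobenius distance from $M$ to the
singular real matrices supported on the pattern.

\begin{lemma}{\bf\emph{(Patterns and networks)}}\label{lem:pattern}
\begin{enumerate}
\item Consider a sign-nonsingular pattern of order $N$ whose entries
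$(i,j)$ satisfy $j\le i+p-1$. Form a network on $N+p$ nodes, with an
edge from $j$ to $i+p$ for each entry and with sensors
$N+1,\dots,N+p$. This network is acyclic, balanced, and
sign-observable, and $\delta=\rho$.
\item In any balanced sign-observable network, deleting the source rows
and the sensor columns of $A$ leaves a sign-nonsingular pattern of order
$n-p$. Any set of entries that meets all its perfect matchings is fatal.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In both cases, the unobservable eigenvectors with eigenvalue zero are
the nonzero null vectors of the square matrix, extended by zeros. This
proves (ii). In (i) every edge increases the node index, so zero is the
only eigenvalue of $A+\Delta$. The sources are $1,\dots,p$.
\end{IEEEproof}

The weights at most $t$, which a perturbation of size $t$ can make
negative, may be numerous. To control them together we use a local form
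of redundancy. A pattern is \emph{$(k,\ell)$-repairable} if the
following holds. Let $\mu$ be a perfect matching and $I$ an interval of
rows. Let $F$ be a set of at most $k-1$ entries whose rows lie in $I$,
at distance at least $\ell$ from both endpoints. Then some perfect
matching avoids $F$ and agrees with $\mu$ on all rows outside $I$.

\begin{theorem}{\bf\emph{(Distance to singularity of repairable
patterns)}}\label{thm:repair}
Let $k\ge2$ and $b,\ell\ge1$. For every sign-nonsingular,
$(k,\ell)$-repairable pattern of order $N$ and bandwidth $b$, and every
$0<t\le1/3$,
\[
\Pr(\rho<t)\le Ct+CNt^k\log^C(1/t),
\]
where $C$ depends only on $b,k,\ell$.
\end{theorem}
\begin{IEEEproof}
Set
\[
r=k\ell,\quad D=2k(r+b),\quad K=(2b+1)^D,\quad \Lambda=4^DK .
\]

\noindent\emph{(1--Disjoint exchanges)}
Let $\mu$ be a perfect matching, and let $e\in\mu$ lie in a row $i$ with
$r<i\le N-r$. We claim that there are $k-1$ $\mu$-alternating cycles
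through $e$, using only rows in $[i-r,i+r]$, whose sets of entries
outside $\mu$ are pairwise disjoint.

Form a digraph on these rows, with an arc $h\to h'$ for each entry
$(h,\mu(h'))$ outside $\mu$. Its directed cycles through $i$ are the
alternating cycles in question. If the claim fails, Menger's theorem
gives a set $F_0$ of at most $k-2$ arcs meeting all of them. For some
$s\in\{1,\dots,k-1\}$, no entry of $F_0$ lies in a row $h$ with
$(s-1)\ell<|h-i|\le s\ell$.

Apply repairability to $I=[i-s\ell,i+s\ell]$, with $F$ consisting of $e$
and the entries of $F_0$ in rows of $I$. The symmetric difference of
$\mu$ and the resulting matching contains an alternating cycle through
$e$ that uses only rows of $I$ and avoids $F_0$. This contradiction
proves the claim.

\smallskip\noindent\emph{(2--A good event)}
Call an entry $e$ \emph{small} if $m_e\le t$. Consider the event that
\begin{itemize}
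\item[(a)] the first $r$ and last $r$ rows have no small entry, and
\item[(b)] no interval of at most $D$ rows contains $k$ pairwise
disjoint nonempty sets $S$ of entries, each with
$\prod_{f\in S}m_f\le\Lambda t$.
\end{itemize}
There are $O(N)$ choices of the $k$ sets in (b), and disjoint sets have
independent products. By~\eqref{eq:prod}, the event fails with
probability at most $Ct+CNt^k\log^C(1/t)$. Assume from now on that it
holds.

Let $W$ be the set of rows within distance $r$ of the row of a small
entry. Split $W$ into classes $W_1,W_2,\dots$ at every gap larger than
$2b$. Rows in different classes have no adjacent column in common.
Consecutive small entries of one class are at most $2(r+b)$ rows apart.
By (b), applied to singletons, a class has at most $k-1$ small entries,
and hence at most $D$ rows.

\smallskip\noindent\emph{(3--The sign of the determinant)}
Let $M'=[m'_e]$ satisfy $|m'_e-m_e|\le t$ and $m'_e\ne0$ for all
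entries. Write $w(\nu)=\prod_{e\in\nu}m'_e$. Up to a sign that depends
only on the pattern, $\det M'$ is the sum of $w(\mu)$ over all perfect
matchings. We show that this sum is positive.

Group the matchings by their restriction to the rows outside $W$. Within
a group, each column not used by those rows must go to the unique class
adjacent to it. The group is therefore a Cartesian product of nonempty
sets $\Omega_s$ of matchings of the classes $W_s$, with
$|\Omega_s|\le K$. Its total weight is a positive number times
$\prod_sZ_s$, where $Z_s=\sum_{\nu\in\Omega_s}w(\nu)$. It suffices to
show that $Z_s>0$.

If $Z_s$ has negative terms, let $w(\nu)$ be one of largest modulus.
Then $\nu$ contains an entry $e$ with $-t\le m'_e<0$, and $e$ is small.
Extend $\nu$ to a matching in the group. By (a), Step 1 gives $k-1$
cycles through $e$ within $W_s$, with disjoint sets of new entries.
Apply (b) to these sets and $\{e\}$. One of the sets, say $S$, satisfies
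$\prod_{f\in S}m_f>\Lambda t$. In particular $m_f>2t$ for all $f\in S$,
and so
\[
\prod_{f\in S}m'_f>2^{-D}\Lambda t .
\]
The entries of $\nu$ on this cycle include $e$, so their product has
modulus at most $2^Dt$. Exchanging along the cycle gives
$\nu'\in\Omega_s$ with $|w(\nu')|>K|w(\nu)|$. By the choice of $\nu$,
the term $w(\nu')$ is positive and outweighs all negative terms
together. Hence $Z_s>0$.

By continuity, $\det M'/\det M\ge0$ on the whole cube
$\max_e|m'_e-m_e|\le t$. This function is affine in each entry, hence
harmonic, and it equals $1$ at the center. By the minimum principle it
has no zero in the interior. Thus $\rho\ge t$.
\end{IEEEproof}

\subsection{Networks with two and three sensors}
\noindent\emph{(Two sensors)}
Let $\mathcal T$ be the pattern of order $N$ with entries $(i,i-2)$,
$(i,i)$, and $(i,i+1)$, whenever the indices are in range.

\begin{lemma}{\bf\emph{(The pattern $\mathcal T$)}}\label{lem:T}
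The pattern $\mathcal T$ is sign-nonsingular and $(3,4)$-repairable.
\end{lemma}
\begin{IEEEproof}
View a perfect matching as a permutation, and let $i$ be the largest
element of a nontrivial cycle. Necessarily $i\mapsto i-2$,
$i-1\mapsto i$, and $i-2\mapsto i-1$. Perfect matchings thus correspond
to tilings of $\{1,\dots,N\}$ by intervals of length one and three. All
of them are even permutations.

Given $\mu,I,F$, the tiles of $\mu$ contained in $I$ cover all of $I$
except at most two rows at each end. We retile their union by
singletons, with the following exceptions. If $F$ consists of $(i,i)$
and $(j,j)$ with $i<j$, we use the tiles $[i-2,i]$ and $[j,j+2]$. If
$(i,i)$ is the only diagonal entry of $F$, we use one of $[i-2,i]$ and
$[i,i+2]$. These two tiles have no entry in common, so one of them
avoids $F$.
\end{IEEEproof}

\smallskip\noindent\emph{(Three sensors)}
Let $N=4L+1$. The pattern $\mathcal U$ has a row $*$, a column $*$, and
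$L$ blocks. Block $j$ has rows $(j,x)$ and columns $(j,y)$, where
$x,y\in\{0,1,2,3\}$ are taken modulo $4$. The entries are as follows.
\begin{itemize}
\item Row $(j,x)$ has \emph{inner} entries in columns $(j,x)$ and
$(j,x+1)$.
\item For $j\ge2$, row $(j,x)$ has \emph{outer} entries in columns
$(j-1,x)$ and $(j-1,x+2)$.
\item Row $(1,0)$ has an entry in column $*$, and row $*$ has an entry
in column $(L,0)$.
\end{itemize}
Give row $(j,x)$ the number $4j+x-3$ and column $(j,y)$ the number
$4j+y-2$. Put column $*$ first and row $*$ last. For every entry, the
column number minus the row number lies in $[-5,2]$.

\begin{lemma}{\bf\emph{(The pattern $\mathcal U$)}}\label{lem:U}
The pattern $\mathcal U$ is sign-nonsingular and $(4,8)$-repairable.
\end{lemma}
\begin{IEEEproof}
Let $X_j$ and $Y_j$ be the $4\times4$ matrices of inner and outer
weights in the rows of block $j$, and let $e_0=[1\;0\;0\;0]^\T$. Taking
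the Schur complement of the block bidiagonal part gives the polynomial
identity
\[
\det M=\pm\,e_0^\T\adj(X_L)Y_L\adj(X_{L-1})\cdots Y_2\adj(X_1)e_0 .
\]
Conjugate every factor by $\operatorname{diag}(1,-1,1,-1)$. This fixes
$Y_j$ and $e_0$. For positive weights it turns $X_j$ into $D(I-P)$,
where $D$ is positive diagonal and $P$ is a cyclic shift with positive
weights. The adjugate of this matrix is
\[
\det(D)\,(I+P+P^2+P^3)D^{-1},
\]
which is entrywise positive. Hence $\det M\ne0$.

We next describe the perfect matchings. Start from column $*$ and
proceed block by block. In block $j$, exactly one row $x_j$ is matched
to an earlier column, and exactly one column $y_j$ to a later row. The
constraints are $x_1=0$, $y_L=0$, and $x_{j+1}\equiv y_j\pmod2$. The
inner entries of a block form an $8$-cycle, and deleting any row and any
column from it leaves a unique perfect matching. Every sequence
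satisfying the constraints thus gives a perfect matching.

Given $\mu$, $I$, and a nonempty $F$, let $j_0,\dots,j_1$ be the blocks
whose rows all lie in $I$. The rows of $F$ lie in blocks strictly
between $j_0$ and $j_1$. We keep the sequence of $\mu$ up to $x_{j_0}$
and from $y_{j_1}$ on, and choose $y_{j_0},x_{j_0+1},\dots,x_{j_1}$
anew.

Call block $j$ \emph{passable} if one of the two perfect matchings
$x\mapsto x+s_j$, $s_j\in\{0,1\}$, of its $8$-cycle avoids $F$, and fix
such an $s_j$. A \emph{straight route} through passable blocks follows
the rule $y_j=x_j+s_j$, $x_{j+1}=y_j$. It uses no inner entry of $F$,
and distinct straight routes share no outer entry. If all blocks are
passable, one of the four straight routes from the columns of block
$j_0$ to the rows of block $j_1$ avoids $F$, since $|F|\le3$.

Otherwise, at least two entries of $F$ are inner entries of one block
$j$. At most one entry of $F$ is elsewhere, so the other blocks are
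passable. Removing $F$ from the $8$-cycle of block $j$ leaves at most
three paths. By parity, at most two of them have an odd number of
vertices. They therefore contain a matching with three edges, which
determines $x_j$ and $y_j$.

The two choices $x_{j+1}\in\{y_j,y_j+2\}$, each continued straight to
block $j_1$, use disjoint outer entries. One of them avoids $F$. The
same holds backward for the two choices $y_{j-1}\in\{x_j,x_j+2\}$.
\end{IEEEproof}

\begin{theorem}{\bf\emph{(Radius with two and three sensors)}}
\label{thm:twothree}
For $p\in\{2,3\}$ and all large $n$, there is an acyclic, balanced,
sign-observable network with $n$ nodes, $p$ sensors, and at most
$(p+1)n$ edges such that
\[
\frac{c\,n^{-1/(p+1)}}{\log^Cn}\le\E[\delta]\le C\,n^{-1/(p+1)} .
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:pattern}(i) to $\mathcal T$ if $p=2$ and to
$\mathcal U$ if $p=3$. In the second case, first append at most three
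$1\times1$ diagonal blocks to reach order $n-3$. This adds at most $3t$
to $\Pr(\rho<t)$. Use Theorem~\ref{thm:repair} with $k=p+1$ and
$t=n^{-1/k}\log^{-C'}n$. For $C'$ large, $\Pr(\delta<t)\to0$. The upper
bound is Theorem~\ref{thm:upper}(i).
\end{IEEEproof}

By Theorem~\ref{thm:upper}(ii), the exponent $1/3$ is also optimal among
all acyclic networks with two sensors, whatever their number of edges.

\subsection{Optimality of the exponent $1/4$}
The rates obtained with one, two, and three sensors suggest $n^{-1/5}$
with four. No balanced sign-observable network achieves this. Call a set
of entries a \emph{blocker} if it has at most four elements and meets
every perfect matching.

\begin{theorem}{\bf\emph{(Blockers of sign-nonsingular patterns)}}
\label{thm:blockers}
Every sign-nonsingular pattern of order $N$ has at least $cN$ pairwise
disjoint blockers.
\end{theorem}

We recall the facts from matching theory that the proof needs. Let $H$
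be a connected bipartite graph with at least four vertices, in which
every edge lies in a perfect matching. A cut is \emph{tight} if every
perfect matching contains exactly one of its edges.
\begin{itemize}
\item[(F1)] Repeatedly splitting along nontrivial tight cuts, and
contracting each side in turn to a vertex, decomposes $H$ into pieces
called \emph{braces}~\cite{Lov}. The pieces are the nodes of a tree
whose edges are the cuts. A piece of degree $\tau$ in the tree has
$\tau$ \emph{contracted} vertices. Each vertex of $H$ is an
\emph{original} vertex of exactly one piece.
\item[(F2)] The graph of a sign-nonsingular pattern has a Pfaffian
orientation, and this property passes to its braces~\cite{VY,LR}.
\item[(F3)] After merging parallel edges, a brace is either a $4$-cycle,
or has at least six vertices and minimum degree at least three. If it
has a Pfaffian orientation and $v$ vertices, then it has at most $2v-4$
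edges \cite[3.2 and Sec.~7]{RST}.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:blockers}]
Delete the entries that lie in no perfect matching. Each component of
the remaining graph is sign-nonsingular. Let $\nu$ be the maximum number
of pairwise disjoint blockers. We show that the graph has $O(\nu)$
vertices.

Let $Z$ be the set of vertices of degree at most four. The edges at such
a vertex form a blocker, and vertices on the same side of the
bipartition give disjoint blockers. Thus $|Z|\le2\nu$. Components with
two vertices lie in $Z$. Decompose the other components by (F1), and
merge parallel edges in each piece.

Every perfect matching induces one in each piece. An edge between
original vertices of a piece is a single entry of the pattern. An
original vertex without contracted neighbors has the same degree in its
piece as in the whole graph.

\smallskip\noindent\emph{(1--Leaves and branch points)}
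Consider a piece with $\tau\le1$ and $2s$ vertices. Take the side of its
bipartition that contains the contracted vertex, or either side if
$\tau=0$. This side has at least $s-1$ original vertices, none with a
contracted neighbor. Their degrees sum to at most $4s-4$, so one of them
lies in $Z$. Hence at most $|Z|$ pieces have $\tau\le1$. In a forest,
$\sum_{\tau\ge3}(\tau-2)$ is at most the number of leaves. Summing over
pieces, we obtain
\begin{equation}\label{eq:branch}
\sum_{\tau\ge3}\tau\le3|Z| .
\end{equation}

\noindent\emph{(2--Pieces with at least six vertices)}
Let such a piece have $m$ original vertices, $z$ of them in $Z$. For an
original vertex, let $\alpha$ and $\beta$ be its numbers of original and
contracted neighbors. By (F3), $\alpha+\beta\ge3$ and
$\sum(\alpha/2+\beta)\le2(m+\tau)-4$, that is,
\[
\sum(\alpha+2\beta-4)\le4\tau-8 .
\]
Call a vertex \emph{light} if $(\alpha,\beta)=(2,1)$. Every summand is
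at least $-1$. For vertices outside $Z$ it is $0$ if the vertex is
light, and at least $1$ otherwise. So at most $z+4\tau-8$ original
vertices are neither light nor in $Z$.

Pair up light vertices with the same contracted neighbor, obtaining $u$
pairs and at most $\tau$ unpaired vertices. Then
\begin{equation}\label{eq:count}
m\le2z+2u+5\tau-8 .
\end{equation}
The two vertices of a pair cannot both be matched to their contracted
neighbor, so their other four edges form a blocker. Pairs on the same
side of the bipartition give disjoint blockers. Hence the sum of $u$
over all pieces is at most $2\nu$.

If $\tau\le2$, then $m\ge4$, and~\eqref{eq:count} gives $z+u\ge1$ and
$m\le4(z+u)$. If $\tau\ge3$, we use~\eqref{eq:count}
with~\eqref{eq:branch}. Altogether, the pieces with at least six
vertices contain $O(\nu)$ original vertices.

\smallskip\noindent\emph{(3--Pieces with four vertices)}
Call a $4$-cycle with $\tau=2$ a \emph{link}. By Steps 1 and 2, there
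are $O(\nu)$ pieces other than links, and they contain $O(\nu)$ original
vertices. The links form paths in the forest. Replacing each maximal
path by an edge gives a forest on the other pieces, so there are
$O(\nu)$ such paths. We can therefore group all but $O(\nu)$ links into
disjoint pairs of adjacent links.

Undoing the cut between two adjacent links gives a graph with four
original and two contracted vertices. Every perfect matching of the
pattern induces three disjoint edges in this graph, and one of them
joins two original vertices. A bipartite graph has at most four edges
among four vertices, so these edges form a blocker. Different pairs give
disjoint blockers, and there are at most $\nu$ pairs. Thus $2N=O(\nu)$.
\end{IEEEproof}

\begin{corollary}{\bf\emph{(Optimal exponent)}}\label{cor:quarter}
Every balanced sign-observable network satisfies
\[
\E[\delta]\le C(n-p)^{-1/4}.
\]
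For each fixed $p\ge3$, the maximum of $\E[\delta]$ over such networks
is $n^{-1/4+o(1)}$.
\end{corollary}
\begin{IEEEproof}
For the upper bound, combine Lemma~\ref{lem:pattern}(ii),
Theorem~\ref{thm:blockers}, and Lemma~\ref{lem:fatal}. For the lower
bound, add $p-3$ isolated sensor nodes, which are also sources, to the
three-sensor network of Theorem~\ref{thm:twothree}.
\end{IEEEproof}

The same lower bound shows that Theorem~\ref{thm:blockers} fails if
blockers are limited to three entries.

\section{Observability Radius with Logarithmically Many Sensors}
\label{sec:log}
We now give up observability for all positive weights, and use instead
the fact that the weights have nonzero mean. The topology then
determines $\E[A]$, which can be chosen to withstand the fluctuations of
the weights.

Let $q=2^m\ge4$. Let $V$ be the symmetric matrix indexed by the nonzero
vectors of $\mathbb F_2^m$, with $V_{xy}=1$ if $x\cdot y=1$ and
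$V_{xy}=0$ otherwise. Each row has $q/2$ ones, and two distinct rows
share $q/4$ ones. With $J$ the all-ones matrix,
\begin{equation}\label{eq:V}
V^2=\frac q4(I+J),\qquad V^{-1}=\frac2q(2V-J).
\end{equation}

\begin{lemma}{\bf\emph{(Smallest singular value of a block)}}
\label{lem:block}
Let $X$ have independent uniform weights at the ones of $V$, and zeros
elsewhere. For all large $q$,
\[
\Pr\big(\sigma_{\min}(X)\le\sqrt q/400\big)\le e^{-cq}.
\]
\end{lemma}

The mean of $X$ has smallest singular value $\sqrt q/4$, which is too
small for a comparison with the norm of the fluctuation to suffice. We
use the following case of the sharp matrix concentration theorem of
Brailovskaya and van Handel~\cite[Sec.~2.3.2]{BvH}.

Let $S=S_0+\sum_i\xi_iS_i$, where the $S_i$ are deterministic symmetric
$d\times d$ matrices, and the $\xi_i$ are independent with mean zero and
variance one. Assume that $\|\xi_iS_i\|\le1$, and that the covariance
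matrix of the entries of $S$ has norm at most $1$. Set
$\sigma^2=\|\sum_{i\ge1}S_i^2\|$ and
$S_{\rm free}=S_0\otimes1+\sum_iS_i\otimes s_i$, where the $s_i$ are
free standard semicircular elements. Then, with probability at least
$1-2de^{-t}$, every eigenvalue of $S$ lies within
\begin{equation}\label{eq:BvH}
C\big(\sigma^{1/2}\log^{3/4}d+t^{1/2}+\sigma^{2/3}t^{2/3}+t\big)
\end{equation}
of the spectrum of $S_{\rm free}$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:block}]
Let $B=\E[X]=V/2$, let $E_{xy}$ be the matrix units, and let all sums
run over the pairs with $V_{xy}=1$. We write $B$ also for $B\otimes1$.
The free model of $X$ is
\[
Y=B+\frac1{\sqrt{12}}\sum E_{xy}\otimes s_{xy}.
\]
As in~\cite{Leh}, we work on the full Fock space. There
$s_{xy}=l_{xy}+l_{xy}^*$, where the $l_{xy}$ are isometries with
mutually orthogonal ranges. Thus $Y=B+L+R$, with
\[
L=\frac1{\sqrt{12}}\sum E_{xy}\otimes l_{xy},\qquad
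R=\frac1{\sqrt{12}}\sum E_{xy}\otimes l_{xy}^* .
\]
We have $L^*L=RR^*=(q/24)I$, and $\|B^{-1}\|=4/\sqrt q$
by~\eqref{eq:V}. Hence $B^{-1}L$ and $B^{-1}R$ have norm at most
$\sqrt{2/3}<1$. Again by~\eqref{eq:V}, $(B^{-1})_{yx}=4/q$ whenever
$V_{xy}=1$, and so
\[
RB^{-1}L=\frac1{12}\sum(B^{-1})_{yx}E_{xy}\otimes1
=\frac{V}{3q}\otimes1 .
\]
This operator has norm $1/6$. The factorization
\[
Y=B(I+B^{-1}R)(I+B^{-1}L)-RB^{-1}L
\]
shows that, for large $q$, the operator $Y$ is invertible and
\[
\|Y^{-1}\|^{-1}\ge\frac{\sqrt q}4\big(1-\sqrt{2/3}\big)^2-\frac16
\ge\frac{\sqrt q}{120}-\frac16 .
\]

Apply~\eqref{eq:BvH} to
$S=\left[\begin{smallmatrix}0&X\\X^\T&0\end{smallmatrix}\right]$, with
$t=\log(4d)$. Here $d=2(q-1)$, $\sigma^2=q/24$, the summands have norm
at most $1/2$, and the covariance matrix has norm $1/6$. The spectrum of
$S_{\rm free}$ is at distance $\|Y^{-1}\|^{-1}$ from zero,
while~\eqref{eq:BvH} is $O(q^{1/3}\log q)$. For large $q$, therefore,
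$\sigma_{\min}(X)\ge\sqrt q/200$ with probability at least $1/2$.

Finally, write each weight as $\Phi(g)$, where $g$ is standard Gaussian
and $\Phi$ is its distribution function. Then $\sigma_{\min}(X)$ is a
$1$-Lipschitz function of independent Gaussians. By Gaussian
concentration, it falls below its median by $s$ or more with probability
at most $e^{-s^2/2}$. Take $s=\sqrt q/400$.
\end{IEEEproof}

\begin{theorem}{\bf\emph{(Radius with logarithmically many sensors)}}
\label{thm:log}
Let $R(n,p)$ be the maximum of $\E[\delta]$ over acyclic networks with
$n$ nodes and $p$ sensors.
\begin{enumerate}
\item If $C\log n\le p<n$, then $c\sqrt p\le R(n,p)\le\sqrt p$.
\item If $p=o(\sqrt{\log n/\log\log n})$, then $R(n,p)\to0$.
\end{enumerate}
The lower bound in (i) is also attained by a network in which every node
has a self-loop and every edge has a reverse edge, all with independent
weights.
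\end{theorem}
\begin{IEEEproof}
Part (ii) and the upper bound in (i) follow from
Theorem~\ref{thm:upper}(ii).

For the lower bound, let $q$ be the largest power of two not exceeding
$p$. Put $q-1$ sensors in layer $0$, and leave the other sensors
isolated. Divide the remaining $n-p$ nodes into layers $1,2,\dots$ of
size $q-1$, the last one possibly smaller. Label the nodes of each layer
by distinct nonzero vectors of $\mathbb F_2^m$. Draw an edge from $y$ in
layer $j$ to $x$ in layer $j-1$ whenever $x\cdot y=1$.

The weights of these edges form a matrix $X_j$ distributed as $X$, or as
a set of columns of $X$ for the last layer. Deleting columns does not
decrease $\sigma_{\min}$. By Lemma~\ref{lem:block}, if $C$ is large,
then with probability at least $1-ne^{-cq}\ge1/2$ we have
$\sigma_{\min}(X_j)>\sqrt q/400$ for all $j$.

Let $z$ be an eigenvector of $A+\Delta$ that vanishes on the sensors.
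Let $j\ge1$ be the first layer on which its restriction $z_j$ is
nonzero. The equations of layer $j-1$ give $(X_j+\Delta_j)z_j=0$, where
$\Delta_j$ is the corresponding block of $\Delta$. Hence
$\|\Delta\|_{\rm F}\ge\sigma_{\min}(X_j)$, and
$\E[\delta]\ge\sqrt q/800\ge c\sqrt p$.

Self-loops and reverse edges add to these equations only terms from
layers before $j$, where $z$ vanishes. The bound is therefore unchanged
when they are added.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
With independent weights uniform in $[0,1]$, the choice of topology
improves the expected observability radius from the value $1/n$ of the
line to $n^{-1/2}$, $n^{-1/3}$, and $n^{-1/4}$, up to logarithmic
factors, with one, two, and three sensors. The last exponent is optimal
for balanced sign-observable networks with a bounded number of sensors.
Logarithmically many sensors remove the decay altogether.

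Three questions remain open. We do not know whether $1/2$ is the best
exponent for one sensor when the number of edges is unrestricted. We do
not know whether a bounded number of sensors can improve on $1/4$
outside the balanced sign-observable class. Finally, the number of
sensors that an acyclic network needs for an expected radius bounded
away from zero is located only between the orders
$\sqrt{\log n/\log\log n}$ and $\log n$.

\end{document}
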